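# On the least possible bias of the sample mean after a group sequential trial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a group sequential trial with independent $N(\mu,\sigma^2)$ outcomes, $\sigma$ known, which must decide between $\mu\le-\delta$ and $\mu\ge\delta$, where $0<\delta\le\sigma$, with error probabilities at most $\alpha$. Let $n_0$ be the length of the corresponding fixed sample size test. We ask how well the ordinary sample mean can behave, uniformly in $\mu$, if the expected length must be at most $n_0/r$ for $|\mu|\ge\delta$. For $1<r<4$ and $\alpha\to0$, we determine, with exact constants, the least possible bias, total variation distance from normality, and undercoverage of the naive confidence interval. For fixed $\delta$ and $\sigma$, they have orders $1/n_0$, $1/\sqrt{n_0}$, and $1/n_0$. The lower bounds hold for any number of interim analyses, and each is matched by smooth randomized stopping rules. We also show that the sample mean can be exactly unbiased for every $\mu$ after a trial whose expected length is below $n_0$ for every $\mu$. This is impossible with one interim analysis, and possible with two for each $\alpha<1/2$ if $\delta/\sigma$ is small enough. As $\alpha\to0$, the largest relative saving compatible with exact unbiasedness has order $1/\sqrt{\log(1/\alpha)}$, and three interim analyses achieve this order.

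## 1. Introduction

Let $X_1,X_2,\ldots$ be independent outcomes with law $N(\mu,\sigma^2)$, where $\sigma$ is known, and put $K_m=X_1+\cdots+X_m$ and $\widehat\mu_m=K_m/m$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\xi$ for a standard normal random variable. A *design* consists of

- (a) positive integers $m_1<\cdots<m_L<m_{L+1}=n$;
- (b) Borel maps $\psi_1,\ldots,\psi_{L+1}:\mathbb R\to[0,1]$ with $\psi_{L+1}=1$, a trial that has reached $m_i$ being stopped there with probability $\psi_i(\widehat\mu_{m_i})$;
- (c) a terminal decision, based on the collected data, between $\mu\le-\delta$ and $\mu\ge\delta$, where $0<\delta\le\sigma$.

The length of the trial is denoted by $N$. Parts (a) and (b) form the generic stopping rule of Berckmoes, Ivanova, and Molenberghs [BIM18], written in terms of means instead of sums. It covers the Pocock and O'Brien–Fleming boundaries, as well as the randomized probit rule of [MKA14].

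It is proved in [BIM18] that, for fixed $L$, the bias of $\widehat\mu_N$ is $O(1/\sqrt{m_1})$, and that some stopping rule attains this rate. The authors raise the tension between a small bias and a short trial, and argue that the relevant cost is the expected length (section 6, sixth remark). They give no rate for naive confidence intervals. This suggests the question studied here: *how far can these results be improved by choosing the stopping rule, if the trial must really save observations?*

To make the question precise, let $0<\alpha<1/2$ and put
$$z=\Phi^{-1}(1-\alpha),\qquad n_0=(\sigma z/\delta)^2 .$$
A design is *$\alpha$-reliable* if it decides wrongly with probability at most $\alpha$ whenever $|\mu|\ge\delta$. Without interim analyses, this takes $n_0$ outcomes, up to rounding. Let $\mathcal D(\alpha,r)$ be the class of $\alpha$-reliable designs, with any $L$, for which
$$\mathbb E_\mu[N]\le n_0/r\quad\text{whenever }|\mu|\ge\delta .$$
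As $\alpha\to0$, no factor $r>4$ is possible. This is classical and follows from Lemma 2 below; see [DEW26] for a recent comparison of sequential and fixed sample size tests.

Put $Z=\sqrt N(\widehat\mu_N-\mu)/\sigma$ and, for $c>0$,
$$B=\sup_\mu\big|\mathbb E_\mu[\widehat\mu_N]-\mu\big|,\qquad T=\sup_\mu d_{TV}\big(Z,N(0,1)\big),\qquad U_c=\sup_\mu\big(\mathbb P_\mu[|Z|>c]-2\Phi(-c)\big).$$
Thus $U_c$ is the largest undercoverage of the naive interval $\widehat\mu_N\pm c\sigma/\sqrt N$. Let $B^*$, $T^*$, and $U_c^*$ be the infima of these quantities over $\mathcal D(\alpha,r)$. We will prove that, for $1<r<4$ and $\alpha\to0$,
$$B^*\sim\beta(r)\,\frac{\sigma^2}{\delta n_0},\qquad T^*\sim\frac{\sqrt r-1}{\sqrt{2\pi}}\,\frac{\sigma}{\delta\sqrt{n_0}},\qquad U_c^*\sim2(r-1)\,c\phi(c)\,\frac{\sigma^2}{\delta^2n_0},\tag{1}$$
where
$$\beta(r)=\begin{cases}r-1&\text{if }1<r\le3,\\ 4-2\sqrt{4-r}&\text{if }3\le r<4.\end{cases}$$
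In particular, saving a fixed fraction of the observations forces a bias when $\alpha$ is small. One might expect that every saving does so, but this is false. For small $\alpha$, we construct an $\alpha$-reliable design with $L=3$, $B=0$, and $\sup_\mu\mathbb E_\mu[N]\le(1-\frac1{10z})n_0$, and we show that the order $1/z$ is optimal. For every $\alpha<1/2$, some saving with $B=0$ is possible with $L=2$ if $\delta/\sigma$ is small enough, and none is possible with $L=1$.

Earlier work on estimation takes the stopping rule as given. Approximations to the bias and the coverage probability appear in [S78], [W86], [W92], [CW98], and [LSC06]. Of these, Woodroofe's very weak expansions are closest to this paper. They express the errors of naive inference through derivatives of the limiting sample size, and we borrow that idea. For (1), the expansions have to hold uniformly over designs that need not have a limit, and rare, very early stops have to be controlled. Pointwise asymptotic normality, without rates, is studied in [BIM20]. The size and sign of the bias under general adaptive rules are studied in [SRR19a, SRR19b], and a lower bound for the mean squared error under a given design is found in [TF22]. In [EF90] and [LH99], the bias is removed by changing the estimator. Work on optimal designs, such as [EJ92] and [HJZ26], minimizes the expected length subject to the error probabilities. We are not aware of earlier results that minimize $B$, $T$, or $U_c$ over all designs of a given efficiency, or of an earlier design that beats the fixed sample size test with an unbiased sample mean.

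Sections 2 and 3 collect the facts about $N$ needed for the lower bounds. Section 4 constructs designs with a prescribed profile of lengths. The bias is treated in section 5, normal approximation and confidence intervals in section 6, and exact unbiasedness in section 7. Section 8 discusses the scope of the results.

From now on we divide the outcomes by $\delta$, so that
$$\delta=1,\qquad \sigma\ge1,\qquad n_0=\sigma^2z^2 .$$
Unless stated otherwise, limits are taken as $\alpha\to0$, that is $z\to\infty$, and are uniform in $\sigma\ge1$.

## 2. The joint law of $N$ and $\widehat\mu_N$

It is convenient to measure time by
$$v_i=n_0/m_i,\qquad V=n_0/N .$$
Then $\widehat\mu_{m_i}$ has variance $v_i/z^2$, and $Z=z(\widehat\mu_N-\mu)/\sqrt V$. Read backwards in time, the sample means have independent increments. In particular, the differences $\zeta_{ji}=\widehat\mu_{m_j}-\widehat\mu_{m_i}$, $j<i$, are centered normal with variances $(v_j-v_i)/z^2$, and are jointly independent of $\widehat\mu_{m_i}$. Hence
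$$g_i(x)=\mathbb P[N=m_i\mid\widehat\mu_{m_i}=x]=\psi_i(x)\,\mathbb E\Big[\prod_{j<i}\big(1-\psi_j(x+\zeta_{ji})\big)\Big]\tag{2}$$
does not depend on $\mu$. The expectation in (2) is the normal transform of [BIM18]. For bounded Borel $f$, we obtain
$$\mathbb E_\mu\big[f(Z)1_{\{N=m_i\}}\big]=\mathbb E\big[f(\xi)\,g_i(\mu+\sqrt{v_i}\,\xi/z)\big].\tag{3}$$

Write $b(\mu)=\mathbb E_\mu[\widehat\mu_N]-\mu$. The first identity below is well known; see e.g. [CW98].

**Lemma 1.** *For every design and every event $A$ determined by $N$,*
$$\frac{d}{d\mu}\mathbb E_\mu[V]=z^2b(\mu),\qquad \frac{d^2}{d\mu^2}\mathbb E_\mu[V1_A]=z^2\,\mathbb E_\mu[(Z^2-1)1_A]\ge-z^2\,\mathbb P_\mu[A].$$

*Proof.* We have $\mathbb P_\mu[N=m_i]=\int g_i(x)\frac{z}{\sqrt{v_i}}\phi\big(\frac{z(x-\mu)}{\sqrt{v_i}}\big)dx$. Since $g_i$ is bounded, we may differentiate under the integral sign. The first two derivatives are
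$$\frac{z^2}{v_i}\mathbb E_\mu\big[(\widehat\mu_N-\mu)1_{\{N=m_i\}}\big]\qquad\text{and}\qquad\frac{z^2}{v_i}\mathbb E_\mu\big[(Z^2-1)1_{\{N=m_i\}}\big].$$
Multiply by $v_i$ and sum over the relevant $i$. ∎

## 3. The expected length of the trial

A reliable trial cannot be short when $\mu$ is near $0$. We quantify this with the change of measure argument of Hoeffding [H60]. Put
$$G=\{V\le36\},\qquad\rho=3e^{-z^2/8}.$$

**Lemma 2.** *For every $\alpha$-reliable design and $|\mu|\le2$,*
$$\mathbb E_\mu\Big[\Big(1-\frac{(1+|\mu|)^2}{V}\Big)^+\Big]\le\frac{2(z+1)}{z^2},\qquad\mathbb P_\mu[G^c]\le\rho .$$

*Proof.* Put $d=1+|\mu|$, $t_k=d^2k/n_0$, and $W_k=d(K_k-k\mu)/\sigma^2$. Under $\mathbb P_\mu$, the process $W_k$ is a centered normal random walk with variance $z^2t_k$. Also, $t_N=d^2/V$.

For $\theta=\pm1$ we have $|\theta-\mu|\le d$. So the likelihood ratio of $\theta$ to $\mu$ for the stopped data satisfies
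$$\exp\Big(\frac{(\theta-\mu)(K_N-N\mu)}{\sigma^2}-\frac{(\theta-\mu)^2N}{2\sigma^2}\Big)\ge\exp\big(-|W_N|-z^2t_N/2\big).$$
Adding the error probabilities at $1$ and $-1$ gives
$$\mathbb E_\mu\big[\exp(-|W_N|-z^2t_N/2)\big]\le2\alpha\le e^{-z^2/2}.$$
Thus $Y=z^2(1-t_N)/2-|W_N|$ satisfies $\mathbb E_\mu[e^Y]\le1$, and in particular $\mathbb E_\mu[Y^+]\le1$. Now
$$\tfrac12z^2(1-t_N)^+\le Y^++|W_{N\wedge k}|,\qquad k=\lfloor n_0/d^2\rfloor,$$
and $\mathbb E_\mu[W_{N\wedge k}^2]\le z^2$ by optional stopping. This proves the first inequality.

On $G^c$ we have $t_N<1/4$, because $d\le3$. Hence either $Y\ge z^2/8$, or $|W_k|\ge z^2/4$ for some $k$ with $t_k\le1/4$. The first event has probability at most $e^{-z^2/8}$ by Markov's inequality. The second has probability at most $2e^{-z^2/8}$ by the exponential maximal inequality. ∎

For $q\in\{1/2,1\}$, define $M_q(\mu)=\mathbb E_\mu[V^q1_G]$.

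**Theorem 3.** *For every $\alpha$-reliable design, $|\mu|\le2$, and $q\in\{1/2,1\}$,*
$$M_q(\mu)\le\Big((1+|\mu|)^2+\frac{72(z+1)}{z^2}\Big)^q.\tag{4}$$
*If moreover $\mathbb E_\mu[N]\le n_0/r$ for some $r>0$, then*
$$M_q(\mu)\ge r^q(1-2\rho).\tag{5}$$

*Proof.* On $G$ we have $V-d^2\le36(1-d^2/V)^+$, with $d=1+|\mu|$. So Lemma 2 gives (4) for $q=1$, and $M_{1/2}\le\sqrt{M_1}$ gives the other case. By Hölder's inequality,
$$\mathbb P_\mu[G]^{1+q}\le M_q(\mu)\,\big(\mathbb E_\mu[1/V]\big)^q\le M_q(\mu)\,r^{-q}.$$
The left-hand side is at least $\mathbb P_\mu[G]^2\ge1-2\rho$. ∎

## 4. A fundamental construction

Theorem 5 below is a converse to Theorem 3. Fix $q\in\{1/2,1\}$ and $1<r<4$. By a *$(q,r)$-profile* we mean a smooth map $u:\mathbb R\to\,]0,\infty[$, constant outside a compact set, such that
$$u(x)<(1+|x|)^{2q}\ \text{ for all }x,\qquad u(x)>r^q\ \text{ for }|x|\ge1 .$$
A *kernel* is a smooth, even probability density with compact support. We first write a profile as a smooth mixture of finitely many levels.

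**Lemma 4.** *Let $u$ be a $(q,r)$-profile and $0<3h<\min u$. There are numbers $u_1>\cdots>u_{L+1}>0$ and smooth maps $\psi_i:\mathbb R\to[0,1]$, constant outside a compact set, with $\psi_{L+1}=1$, such that the maps $p_i=\psi_i\prod_{j<i}(1-\psi_j)$ satisfy $\sum_iu_ip_i=u$, and*
$$\psi_i(x)>0\ \Rightarrow\ u_i<u(x)+2h,\qquad p_i(x)>0\ \Rightarrow\ u_i>u(x)-2h .\tag{6}$$

*Proof.* Put $u_i=\max u+2h-(i-1)h$, and let $L$ be the least integer with $u_{L+1}\le\min u-2h$. Then $u_{L+1}>0$, and $y=(u_1-u)/h$ takes values in $[2,L-2]$.

Let $H$ be the convolution of $t\mapsto\min(t^+,1)$ with a kernel supported in $[-1/4,1/4]$. It is smooth and nondecreasing, it vanishes for $t\le-1/4$, it equals $1$ for $t\ge5/4$, and $H(1/2)=1/2$. Define $R(t)=H(t)/H(t+1)$ for $t>-1/2$, and $R(t)=0$ otherwise. Then $R$ is smooth with values in $[0,1]$, and $H(t+1)R(t)=H(t)$ for all $t$.

Put $\psi_i=1-R(y-i+1)$. Then $\psi_{L+1}=1$ and, by induction, $\prod_{j\le i}(1-\psi_j)=H(y-i+1)$. Therefore
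$$\sum_{i=1}^{L+1}(i-1)p_i=\sum_{j=0}^{L}H(y-j)=y .$$
The last equality holds because $\sum_{j=0}^L\min((t-j)^+,1)=t$ on $[0,L+1]$ and the kernel is even. Since $\sum_ip_i=1$, it follows that $\sum_iu_ip_i=u_1-hy=u$.

Finally, $u_i-u=h(y-i+1)$. If $\psi_i>0$, then $y-i+1<5/4$. If $p_i>0$, then $H(y-i+2)>0$, so that $y-i+1>-5/4$. This gives (6). ∎

**Theorem 5.** *Let $u$ be a $(q,r)$-profile. For all small $\alpha$ there is a design in $\mathcal D(\alpha,r)$, with $L$ and smooth maps $\psi_i$ not depending on $\alpha$, for which the following holds uniformly in $\mu\in\mathbb R$. If $q=1$, then*
$$b(\mu)=\frac{u'(\mu)}{z^2}+O(z^{-3}),\qquad\mathbb P_\mu[|Z|>c]-2\Phi(-c)=c\phi(c)\frac{u''(\mu)}{z^2}+O(z^{-3}).\tag{7}$$
*If $q=1/2$, then*
$$d_{TV}\big(Z,N(0,1)\big)=\frac{|u'(\mu)|}{\sqrt{2\pi}\,z}+O(z^{-2}).\tag{8}$$

*Proof.* Choose $\lambda>1$ and $0<h<\frac13\min u$ such that
$$u(x)+2h\le\big((1+|x|)/\lambda\big)^{2q}\ \text{ for all }x,\qquad u(x)-2h\ge(\lambda r)^q\ \text{ for }|x|\ge1 .$$
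Take $u_i$, $\psi_i$, and $p_i$ from Lemma 4. Put $w_i=u_i^{1/q}$ and $m_i=\lceil n_0/w_i\rceil$, and decide according to the sign of $\widehat\mu_N$. Since $n_0\ge z^2$, we have $v_i\le w_i$ and $v_i=w_i+O(z^{-2})$.

We first check reliability. By (6), the trial only stops when $1+|\widehat\mu_N|\ge\lambda\sqrt V$. If $\mu\ge1$ and $\widehat\mu_N\le0$, then $\mu-\widehat\mu_N\ge\lambda\sqrt V$, that is, $Z\le-\lambda z$. By (3), the error probability is at most $(L+1)\Phi(-\lambda z)$, which is below $\Phi(-z)=\alpha$ for large $z$. The case $\mu\le-1$ is the same.

Next, expand the product in (2) in the $\zeta_{ji}$ by Taylor's formula. The linear terms have mean zero, the variances are $O(z^{-2})$, and all derivatives of the $\psi_j$ are bounded. The same applies after differentiating in $x$. Hence, uniformly on $\mathbb R$,
$$g_i^{(k)}=p_i^{(k)}+O(z^{-2}),\qquad k=0,1,2,3 .\tag{9}$$
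By (3) and (9), $\mathbb E_\mu[1/V]=\sum_ip_i(\mu)/w_i+O(z^{-1})$. For $|\mu|\ge1$, the sum is at most $1/(\lambda r)$ by (6). So the design belongs to $\mathcal D(\alpha,r)$ for large $z$.

Put $S_1=\sum_iw_ip_i$ and $S_{1/2}=\sum_i\sqrt{w_i}\,p_i$, so that $S_q=u$. By Lemma 1, (3), and (9),
$$z^2b(\mu)=\sum_iv_i\,\mathbb E\big[g_i'(\mu+\sqrt{v_i}\,\xi/z)\big]=S_1'(\mu)+O(z^{-1}).$$
By (3), $Z$ has density $\phi(y)\sum_ig_i(\mu+\sqrt{v_i}\,y/z)$. Expand the sum to second order in $y$, use (9), and determine the constant term from the fact that a density has integral $1$. This shows that the density is
$$\phi(y)\Big[1+\frac yz\,S_{1/2}'(\mu)+\frac{y^2-1}{2z^2}\,S_1''(\mu)+O\Big(\frac{1+|y|^3}{z^3}\Big)\Big].$$
Now (7) and (8) follow from $\mathbb E[(\xi^2-1)1_{\{|\xi|>c\}}]=2c\phi(c)$ and $\frac12\mathbb E|\xi|=1/\sqrt{2\pi}$. ∎

We will obtain profiles by smoothing. Let $r<s<4$, and let $u_0$ be a continuous map with
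$$1\le u_0(x)\le(1+|x|)^{2q}\ \text{ for all }x,\qquad u_0(x)=s^q\ \text{ for }|x|\ge1 .\tag{10}$$
If $(r/s)^q<\theta<1$ and $k$ is a kernel with sufficiently small support, then $u=\theta\,k*u_0$ is a $(q,r)$-profile, by uniform continuity. It inherits any Lipschitz bound for $u_0$, and any positive upper bound for the distributional derivative $u_0''$.

## 5. The bias

By Lemma 1, the bias is the slope of $\mathbb E_\mu[V]/z^2$. The part of this expectation coming from $G^c$ need not be small, since $V$ can be very large there. However, it is almost convex in $\mu$, and so it cannot reduce the slope on both sides of the origin. This gives the following non-asymptotic bound.

**Theorem 6.** *Let $r>0$. Every $\alpha$-reliable design with $\mathbb E_{\pm1}[N]\le n_0/r$ satisfies, for $0\le x<1$,*
$$z^2(B+\rho)\ge\frac{r(1-2\rho)-(1+x)^2-72(z+1)/z^2}{1-x}.$$

*Proof.* Put $e(\mu)=\mathbb E_\mu[V1_{G^c}]$ and $\overline M(\mu)=\frac12\big(M_1(\mu)+M_1(-\mu)\big)$. By Lemmas 1 and 2, $M_1'+e'=z^2b$, and $e''\ge-\rho z^2$ on $[-1,1]$. Hence, for $0\le\mu\le1$,
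$$\overline M'(\mu)=z^2\,\frac{b(\mu)-b(-\mu)}2-\frac12\int_{-\mu}^{\mu}e''\le z^2(B+\rho).\tag{11}$$
Integrate over $[x,1]$. Bound $\overline M(x)$ by (4) and $\overline M(1)$ by (5). ∎

This bound is asymptotically exact.

**Theorem 7.** *For $1<r<4$, we have $z^2B^*\to\beta(r)$ as $\alpha\to0$.*

*Proof.* With $y=1-x\in\,]0,1]$,
$$\frac{r-(1+x)^2}{1-x}=4-y-\frac{4-r}{y},$$
which is largest at $y=\min(1,\sqrt{4-r})$. Therefore
$$\beta(r)=\max_{0\le x<1}\frac{r-(1+x)^2}{1-x},\tag{12}$$
and Theorem 6 gives $\liminf z^2B^*\ge\beta(r)$.

For the converse, let $r<s<4$ and
$$u_0(x)=\max\big(1,\ s-\beta(s)(1-|x|)^+\big).$$
By (12), this map satisfies (10) with $q=1$. It is Lipschitz with constant $\beta(s)$. Smoothing it and applying (7) gives $\limsup z^2B^*\le\beta(s)$. Let $s\downarrow r$. ∎

The next result shows that, with a fixed number of analyses, ordinary boundaries cannot achieve this rate. For them, the order $\sigma/\sqrt{n_0}=1/z$ is unavoidable.

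**Theorem 8.** *Fix $L$ and $1<r<4$. There is $\gamma>0$ such that, for all small $\alpha$, we have $B\ge\gamma/z$ for every design in $\mathcal D(\alpha,r)$ with $L$ interim analyses in which each $\psi_i$ is the indicator of the complement of an interval.*

*Proof.* Fix $t>0$. Let $J$ be the set of $\mu\in[0,1]$ for which $\mu$ or $-\mu$ lies within $6t/z$ of an endpoint of one of the $L$ intervals. Its measure is at most $48Lt/z$, and $[0,1]\setminus J$ consists of at most $4L+1$ intervals.

Let $I$ be one of these, and $\mu\in I$. Outside an event of probability at most $p=\rho+2L\Phi(-t)$, the event $G$ occurs and $|\widehat\mu_{m_i}-\mu|<6t/z$ for all $i\le L$ with $v_i\le36$. In that case $V$ takes a value which depends only on $I$. The same holds for $-I$, so $\overline M$ varies by at most $72p$ on $I$. Using Theorem 3 at $0$ and $\pm1$, and (11) on $J$, we get
$$r-1-o(1)\le\overline M(1)-\overline M(0)\le72(4L+1)p+48Lt\,z(B+\rho).$$
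It remains to choose $t$ so large that $144L(4L+1)\Phi(-t)\le(r-1)/2$. ∎

Two remarks are in order.

1. The optimality of the rate $1/\sqrt{m_1}$ in [BIM18] concerns the worst stopping rule. Theorems 7 and 8 concern the best one. With $L$ fixed, the smooth rules allowed in that paper reduce the least bias from order at least $\sigma/\sqrt{n_0}$ to order $\sigma^2/n_0$, while saving the same fraction of the observations.

2. On the linear part of the extremal profile, the equation $n_0/m=r-\beta(r)(1-|\widehat\mu_m|)$ reads
$$|K_m|=\frac{n_0-(r-\beta(r))\,m}{\beta(r)} .$$
So our designs of nearly least bias are smoothed versions of the triangular boundaries of Anderson [A60], used between $n_0/r$ and $n_0$. We make no claim about the unsmoothed boundaries.

## 6. Normal approximation and confidence intervals

The lower bounds in this section rest on a very weak expansion in the sense of [W86], in a form that is uniform over all reliable designs.

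**Lemma 9.** *Let $\chi$ be smooth with support in $[-2,2]$. Let $f$ be a bounded Borel map with $\mathbb E[f(\xi)]=0$, and put $a_k=\mathbb E[\xi^kf(\xi)]$. Then, uniformly over all $\alpha$-reliable designs,*
$$\int\chi(\mu)\,\mathbb E_\mu[f(Z)]\,d\mu=-\frac{a_1}{z}\int\chi'M_{1/2}+\frac{a_2}{2z^2}\int\chi''M_1+O(z^{-3}).$$

*Proof.* Assume $z\ge6$, and let all sums run over the $i$ with $v_i\le36$. By (3) and a change of variables, for any bounded Borel $F$, any bounded Borel $\omega$ with compact support, and $q\ge0$,
$$\int\omega(\mu)\,\mathbb E_\mu[V^qF(Z)1_G]\,d\mu=\sum_iv_i^q\int g_i(x)\,\mathbb E\big[F(\xi)\,\omega(x-\sqrt{v_i}\,\xi/z)\big]dx .\tag{13}$$
Let $I$ be an interval of length $1$. Taking $q=0$, $F=1$, and $\omega$ the indicator of $I+[-1,1]$ shows that
$$\sum_i\int_Ig_i\le\frac{3}{\mathbb P[|\xi|\le1]}<5 .\tag{14}$$

Now take $q=0$, $F=f$, and $\omega=\chi$ in (13), and expand $\chi$ to second order around $x$. The remainder is bounded by $Cz^{-3}|\xi|^31_{\{|x|\le2+|\xi|\}}$, with $C$ depending only on $\chi$. By (14), its total contribution is $O(z^{-3})$. By Lemma 2, removing the factor $1_G$ changes the left-hand side by $O(\rho)$. Hence
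$$\int\chi(\mu)\,\mathbb E_\mu[f(Z)]\,d\mu=-\frac{a_1}{z}\sum_i\sqrt{v_i}\int g_i\chi'+\frac{a_2}{2z^2}\sum_iv_i\int g_i\chi''+O(z^{-3}).$$

Finally, take $F=1$ in (13), with $(q,\omega)=(1/2,\chi')$ or $(1,\chi'')$, and expand $\omega$ to first order. The linear term has mean zero, so the same estimate gives
$$\int\omega M_q=\sum_iv_i^q\int g_i\,\omega+O(z^{-2}).$$
Substituting this in the previous display proves the lemma. ∎

**Theorem 10.** *For $1<r<4$ and $c>0$, as $\alpha\to0$,*
$$zT^*\to\frac{\sqrt r-1}{\sqrt{2\pi}},\qquad z^2U_c^*\to2(r-1)\,c\phi(c).$$

*Proof.* We begin with the lower bounds. Let $0<\eta<1/2$, let $k$ be a kernel supported in $[-\eta,\eta]$, and put $a=1+\eta$. The $o(1)$ terms below are uniform over $\mathcal D(\alpha,r)$.

First take $f=1_{]0,\infty[}-\frac12$, for which $a_1=1/\sqrt{2\pi}$ and $a_2=0$. Take $\chi=k*1_{[0,a]}$, so that $\chi\ge0$, $\int\chi=a$, and $-\chi'=k(\cdot-a)-k$. Since $\mathbb E_\mu[f(Z)]\le T$, Lemma 9 and Theorem 3 give
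$$a\,zT\ge\frac{\sqrt r-(1+\eta)}{\sqrt{2\pi}}-o(1).$$

Next take $f=1_{\{|\cdot|>c\}}-2\Phi(-c)$, for which $a_1=0$ and $a_2=2c\phi(c)$. Take $\chi=k*(a-|\cdot|)^+$, so that $\chi\ge0$, $\int\chi=a^2$, and $\chi''=k(\cdot-a)+k(\cdot+a)-2k$. Since $\mathbb E_\mu[f(Z)]\le U_c$, Lemma 9 and (4) give
$$a^2z^2U_c\ge2c\phi(c)\Big(\int k(\mu-a)\,\overline M(\mu)\,d\mu-(1+\eta)^2\Big)-o(1).\tag{15}$$
By (5), the integral is at least $r-o(1)$. Letting $\eta\downarrow0$ yields both lower bounds.

For the upper bounds, let $r<s<4$. The map
$$u_0(x)=1+(\sqrt s-1)\min(|x|,1)$$
satisfies (10) with $q=1/2$ and has Lipschitz constant $\sqrt s-1$. Smoothing it and applying (8) gives $\limsup zT^*\le(\sqrt s-1)/\sqrt{2\pi}$. The map
$$u_0(x)=1+(s-1)\min(x^2,1)$$
satisfies (10) with $q=1$, and $u_0''\le2(s-1)$ as a distribution. Smoothing it and applying (7) gives $\limsup z^2U_c^*\le2(s-1)c\phi(c)$. Let $s\downarrow r$. ∎

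Theorems 7 and 10 together prove (1). They use different designs for the three criteria. For bias and coverage, and $r\le3$, this cannot be avoided.

**Theorem 11.** *Let $1<r\le3$ and $c>0$. If designs in $\mathcal D(\alpha,r)$ satisfy $z^2B\to\beta(r)$ as $\alpha\to0$, then $z^2U_c\to\infty$.*

*Proof.* Here $\beta(r)=r-1$. By (5) and (11), uniformly for $0\le x\le1$,
$$\overline M(x)\ge r-(r-1)(1-x)-o(1)=1+(r-1)x-o(1).$$
The derivation of (15) is equally valid for $0<\eta<a<1/2$. Inserting the last bound and letting $\eta\downarrow0$ gives $\liminf z^2U_c\ge2c\phi(c)(r-1)/a$. Let $a\downarrow0$. ∎

We add two remarks.

1. Between $n_0/r$ and $n_0$, the extremal profile for $T$ corresponds to the boundary $|K_m|=(\sqrt{n_0m}-m)/(\sqrt r-1)$, which has the shape found by Schwarz [S62]. The extremal profile for $U_c$ corresponds to the ellipse $(r-1)K_m^2=m(n_0-m)$, whatever the confidence level.

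2. Theorem 18 of [BIM18] states that the total variation distance vanishes as $n\to\infty$, for fixed $m_1,\ldots,m_L$ and continuous stopping rules. It cannot hold in that generality. Indeed, one can append to a design from Theorem 5 a final analysis at an arbitrarily large $n$ which is never reached. The statement would then force $T=0$, contrary to Theorem 10. The cause lies in Lemma 17 of that paper, where the subtracted terms should carry the factor $f(\eta)$ instead of $f(\xi)$. Neither statement is used here.

## 7. Designs with an exactly unbiased sample mean

By Lemma 1, $B=0$ if and only if $\mathbb E_\mu[V]$ does not depend on $\mu$. We first determine what such designs cannot do.

**Theorem 12.** *Consider an $\alpha$-reliable design with $B=0$.*

*(i) If $L\le1$, then $\mathbb E_\mu[N]\ge n_0$ for all $\mu$.*

*(ii) If $\alpha$ is below an absolute constant, then $\max(\mathbb E_{-1}[N],\mathbb E_1[N])\ge(1-73/z)\,n_0$, whatever the value of $L$.*

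*Proof.* (i) If $L=1$, then $\mathbb P_\mu[N=m_1]=\mathbb E_\mu[\psi_1(\widehat\mu_{m_1})]$ is constant in $\mu$. By completeness of the normal family, $\psi_1$ is constant almost everywhere. So $N$ is independent of the outcomes, as it also is if $L=0$. Given $N$, the Neyman–Pearson lemma bounds the average of the error probabilities at $\pm1$ from below by $\Phi(-z\sqrt{N/n_0})$. This function of $N$ is convex and strictly decreasing. Jensen's inequality therefore gives $\mathbb E_\mu[N]\ge n_0$.

(ii) Apply Theorem 6 with $x=0$ and $r=n_0/\max(\mathbb E_{-1}[N],\mathbb E_1[N])$. It gives $r\le1+72/z+O(z^{-2})$. ∎

Part (i) fails for two interim analyses. In the following construction, each early stop is offset by a prolongation of the trial.

**Theorem 13.** *For every $0<\alpha<1/2$ there is $\kappa>0$ such that, for all sufficiently large $\sigma$, some $\alpha$-reliable design with $L=2$ has*
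$$B=0\qquad\text{and}\qquad\sup_\mu\mathbb E_\mu[N]\le(1-\kappa)\,n_0 .$$

*Proof.* Here $z$ is fixed. Let $w>0$, and let $v_1>v_2>v_3$ be such that $\lambda=(v_1-v_2)/(v_2-v_3)\le2$. For $v\le v_1$, put
$$\psi_1=\tfrac13\,1_{\{|\cdot|>w\}},\qquad a_v(x)=\mathbb E\big[\psi_1(x+\sqrt{v_1-v}\,\xi/z)\big],\qquad\psi_2=1-\frac{\lambda a_{v_2}}{1-a_{v_2}} .$$
Since $0\le a_v\le1/3$, the map $\psi_2$ takes values in $[0,1]$. Decide according to the sign of $\widehat\mu_N$.

Given $\widehat\mu_{m_2}=x$, the events $\{N=m_1\}$ and $\{N=m_3\}$ have probabilities $a_{v_2}(x)$ and $\lambda a_{v_2}(x)$. By the choice of $\lambda$, we get $\mathbb E_\mu[V]=v_2$ for all $\mu$, so $B=0$. Bounding $1/v$ by its chord on $[v_3,v_1]$ gives
$$\frac{\mathbb E_\mu[N]}{n_0}=\mathbb E_\mu[1/V]\le\frac{v_1+v_3-v_2}{v_1v_3}.\tag{16}$$

We turn to the error probability. The design is symmetric, and for $\mu>0$,
$$\mathbb P_\mu[K_N<0]=\mathbb E_0\big[e^{(\mu K_N-\mu^2N/2)/\sigma^2}1_{\{K_N<0\}}\big]$$
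decreases in $\mu$. So it suffices to bound the error probability $\mathcal E$ at $\mu=1$. Let $\varphi_v$ be the density of $N(1,v/z^2)$, and put $F(v)=\int_{-\infty}^0a_v\varphi_v$. We have $g_1=a_{v_1}$, $g_2=1-(1+\lambda)a_{v_2}$, and $g_3=\lambda a_{v_3}$. Therefore
$$\mathcal E=\Phi(-z/\sqrt{v_2})+F(v_1)-(1+\lambda)F(v_2)+\lambda F(v_3).$$
The map $F$ is continuous on $]0,v_1]$. For $v<v_1$, we have $\partial_v\varphi_v=\varphi_v''/(2z^2)$ and $\partial_va_v=-a_v''/(2z^2)$, while $a_v'(0)=0$ by symmetry. Hence
$$F'(v)=\frac1{2z^2}\int_{-\infty}^0(a_v\varphi_v''-a_v''\varphi_v)=\frac{a_v(0)\varphi_v'(0)}{2z^2}=a_v(0)\,\ell(v),$$
where $\ell(v)=\frac{d}{dv}\Phi(-z/\sqrt v)>0$. It follows that
$$\mathcal E=\Phi(-z/\sqrt{v_2})+\int_{v_2}^{v_1}a_v(0)\ell(v)\,dv-\lambda\int_{v_3}^{v_2}a_v(0)\ell(v)\,dv .\tag{17}$$

It remains to choose the parameters. Since $\Phi(-1/\sqrt t)$ increases strictly in $t$, the number
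$$\gamma=\frac13\Big(\int_1^2\Phi(-1/\sqrt t)\,dt-\int_0^1\Phi(-1/\sqrt t)\,dt\Big)$$
is positive. For small $\varepsilon>0$, take
$$v_2=1+\gamma\varepsilon,\qquad v_1=v_2+\varepsilon,\qquad v_3=v_2-\varepsilon,\qquad w=\sqrt\varepsilon/z .$$
Then $\lambda=1$ and $a_{v_1-t\varepsilon}(0)=\frac23\Phi(-1/\sqrt t)$. As $\varepsilon\to0$, the right-hand side of (16) is $1-\gamma\varepsilon+O(\varepsilon^2)$, and that of (17) is
$$\alpha+\gamma\ell(1)\varepsilon-2\gamma\ell(1)\varepsilon+o(\varepsilon).$$
Fix $\varepsilon$ such that the first is strictly below $1$ and the second strictly below $\alpha$. Both are continuous in $(v_1,v_2,v_3)$. So, for large $n_0=\sigma^2z^2$, both inequalities persist with a fixed margin when each $v_i$ is replaced by $n_0/\lceil n_0/v_i\rceil$. We define $\lambda$ and $\psi_2$ from these rounded values, which keeps $B=0$ exact. ∎

A third interim analysis gives the order allowed by Theorem 12(ii). The first rule below is periodic, so that the probability of stopping early is almost independent of $\mu$. A rare prolongation then removes the remaining bias.

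**Theorem 14.** *If $\alpha$ is below an absolute constant, then, for every $\sigma\ge1$, some $\alpha$-reliable design with $L=3$ has*
$$B=0\qquad\text{and}\qquad\sup_\mu\mathbb E_\mu[N]\le\Big(1-\frac1{10z}\Big)n_0 .$$

*Proof.* Put $m_i=\lceil n_0/w_i\rceil$, where
$$w_1=1+\frac1{4z},\qquad w_2=(1+z^{-2})^{-2},\qquad w_3=\frac12,\qquad w_4=\frac14 .$$
Then $v_i\le w_i$ and $v_i=w_i+O(z^{-2})$. Let $\psi_1(x)=1$ if the distance from $zx$ to $\mathbb Z$ is at least $1/4$, and $\psi_1(x)=0$ otherwise. Let $\psi_2=1-\tau$, with $\tau=1/(400z)$. Decide according to the sign of $\widehat\mu_N$.

To define $\psi_3$, put
$$A(x)=\mathbb P[N>m_1\mid\widehat\mu_{m_3}=x]=1-\mathbb E\big[\psi_1(x+\sqrt{v_1-v_3}\,\xi/z)\big].$$
The Fourier series of $1-\psi_1$ is $\frac12+\frac2\pi\sum_{k\text{ odd}}(-1)^{(k-1)/2}k^{-1}\cos(2\pi kzx)$. Taking the expectation multiplies the $k$-th term by $e^{-2\pi^2k^2(v_1-v_3)}$, and $v_1-v_3\ge1/2$ for large $z$. Hence
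$$\Big|A-\frac12\Big|\le\frac2\pi\sum_{k\ge1}e^{-\pi^2k^2}<\theta,\qquad\theta=10^{-4}.$$
With $\Delta=v_1-v_2+\tau(v_2-v_3)$, define
$$1-\psi_3=\frac{\Delta\,(\frac12+\theta-A)}{\tau\,(v_3-v_4)\,A}.$$
Since $\Delta/\tau\to100.5$ and $v_3-v_4\to1/4$, the right-hand side lies in $[0,0.2]$ for large $z$. So the design is well defined.

We have $V=v_1-\sum_{i=1}^3(v_i-v_{i+1})1_{\{N>m_i\}}$. Therefore
$$\mathbb E[V\mid\widehat\mu_{m_3}=x]=v_1-\Delta A(x)-\tau(v_3-v_4)A(x)\big(1-\psi_3(x)\big)=v_1-\Delta\big(\tfrac12+\theta\big).$$
This is a constant, so $B=0$.

Let $\mu\ge1$. A wrong decision at $m_1$ requires $\widehat\mu_{m_1}\le-1/(4z)$, and a wrong decision at a later $m_i$ requires $\widehat\mu_{m_i}\le0$. So the error probability is at most
$$\Phi\Big(-z\sqrt{1+\tfrac1{4z}}\Big)+\Phi\Big(-z-\frac1z\Big)+2\Phi(-\sqrt2\,z).$$
Since $\Phi(-z-t)\le e^{-zt}\Phi(-z)$ for $t\ge0$, this is at most $(e^{-1}+o(1))\alpha$. The case $\mu\le-1$ follows by symmetry.

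Finally, $\mathbb P_\mu[N=m_1]\ge\frac12-\theta$ and $\mathbb P_\mu[N>m_2]\le\tau$ for every $\mu$. Thus
$$\frac{\mathbb E_\mu[N]}{n_0}\le\frac1{v_2}-\Big(\frac12-\theta\Big)\Big(\frac1{v_2}-\frac1{v_1}\Big)+\frac{\tau}{v_4}=1-\frac{\frac12-\theta}{4z}+\frac1{100z}+O(z^{-2}),$$
which is below $1-1/(10z)$ for large $z$. ∎

By Lemma 2, every $\alpha$-reliable design, biased or not, has $\mathbb E_0[N]\ge\big(1-2(z+1)/z^2\big)n_0$. So, for small $\alpha$, the design in Theorem 14 achieves a fixed fraction of the largest possible reduction of the maximal expected length, without any bias.

## 8. Concluding remarks

For normal outcomes with known variance, a symmetric testing problem, and $\alpha\to0$, the relations (1) give the exact price that naive inference pays for dividing the expected length by a factor $1<r<4$. For $r\le3$, least bias and least undercoverage are incompatible. Exact unbiasedness leaves room for a relative saving of order $1/z$, where $z\sim\sqrt{2\log(1/\alpha)}$, and for no larger order.

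The lower bounds in Theorems 6, 7, 10, 11, and 12(ii) use only that $N$ is a bounded, possibly randomized, stopping time. Indeed, by sufficiency, (3) then still holds with maps $g_i$ that do not depend on $\mu$. So rules that use the whole history of the trial cannot improve on (1).

The relations (1) are asymptotic, and the constants in Theorem 6 are too crude to be informative at conventional error levels. The number of interim analyses in Theorem 5 depends on how closely the optimal constant is approached. The designs of section 7 establish what is possible, but their savings are small and we do not propose them for practical use. We have not determined the best constant in the order $1/z$, nor the exact trade-off for a fixed $\alpha$.
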